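# Learning Linear-Monotonic-Softmax Layers from Word Rankings in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear-Monotonic-Softmax (LMS) layer passes dot-product logits through an increasing function. This can raise the rank of the log-probability matrix, but fitting such a layer exactly is hard in the worst case. We give a polynomial-time learning algorithm in a smoothed model. There are $M$ words, and the width satisfies $c^{-2}\le d\le M^c$ for a small constant $c$. The word embeddings and the unknown distribution of context embeddings are arbitrary in the unit ball. Both are perturbed by Gaussian noise of standard deviation between $M^{-c}$ and $1$. The algorithm sees only the complete word rankings of polynomially many contexts. With high probability, it returns embeddings of the same width that reproduce *exactly* the complete ranking of all but an $M^{-c}$ fraction of unseen contexts. It also recovers every context embedding from its ranking, up to scale and one common linear map, with error $M^{-2+\varepsilon}$, where $c$ depends on $\varepsilon$. The exponent $2$ is optimal.

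## 1. Introduction

Language models usually score a word by the dot product of a word embedding and a context embedding. The resulting log-probability matrix has low rank, a limitation known as the Softmax bottleneck (Yang et al., 2018). Building on Kanai et al. (2018), Ganea et al. (2019) proposed the **Linear-Monotonic-Softmax (LMS)** layer, which applies a learned increasing function to the logits. They proved that such functions can increase the rank. They also asked whether a good non-linearity can be learned efficiently together with the rest of the model, and studied this question experimentally.

An unknown increasing function preserves only the order of the words. Learning the embeddings is therefore the non-metric factor analysis problem of Kruskal and Shepard (1974). Deciding whether given rankings have an exact fit is complete for the existential theory of the reals, already at width two (Lienkaemper, 2023). The same problem arises in model security. Logits reveal the last layer of a model (Carlini et al., 2024; Finlayson et al., 2024), whereas rankings have been proposed as an unforgeable signature (Finlayson et al., 2026).

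Earlier positive results are asymptotic or approximate. Finlayson et al. (2026) recover the column space of the word matrix from Gaussian contexts, in the limit of infinitely many rankings. Ganti et al. (2015) bound the error of matrix completion under an unknown monotonic link. For the related problem of Euclidean ordinal embedding in fixed dimension, Kleindessner and von Luxburg (2014) and Arias-Castro (2017) prove consistency. Ellenberg and Jain (2019) give evidence there for an inverse-square error rate.

We work in a smoothed model, in the sense of Spielman and Teng (2004). Arbitrary bounded embeddings receive Gaussian noise of size at least $M^{-c}$, and $c^{-2}\le d\le M^c$. In this model our contributions are:

- We learn, in polynomial time and without increasing the width, word embeddings that reproduce exactly the complete rankings of almost all unseen contexts. The context distribution is unknown and may depend on the word embeddings.
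- We recover the direction of every context embedding, up to a common linear map, at the optimal rate $M^{-2+\varepsilon}$. A monotonic non-linearity can thus raise the rank, but it cannot hide the low-dimensional state.
- We prove a rigidity result that holds for clustered, high-dimensional embeddings. It implies that a linear program halves the current error, down to the resolution of a single ranking.

## 2. Language Modeling with Smoothed Embeddings

Let $w_1,\dots,w_M\in\mathbb R^d$ be the word embeddings and let $h\in\mathbb R^d$ be a context embedding. For a strictly increasing $f$, the LMS layer outputs

$$
Q(i\mid h)=\frac{\exp f(\langle w_i,h\rangle)}{\sum_{k}\exp f(\langle w_k,h\rangle)}.
$$

The *ranking* of $h$ is the order of the $M$ words by probability. It does not depend on $f$. Embeddings $w'_1,\dots,w'_M$ *realize* a ranking if, for some $h'$, the numbers $\langle w'_i,h'\rangle$ are distinct and in that order.

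In the smoothed model,

$$
w_i=\bar w_i+\sigma g_i,\qquad h=\bar h+\sigma g,\qquad \bar h\sim\nu. \tag{1}
$$

The $\bar w_i$ are arbitrary points of the unit ball, and the $g_i$ and $g$ are independent standard Gaussian vectors. The word noise is drawn once. The distribution $\nu$ on the unit ball is arbitrary and may be chosen after seeing the $w_i$. Every context has its own $\bar h$ and $g$. We assume

$$
c^{-2}\le d\le M^c,\qquad M^{-c}\le\sigma\le 1. \tag{2}
$$

For $\sigma=M^{-c}$, the typical length of the noise tends to zero. All asymptotics are for $M\to\infty$ with $c$ fixed. We write $e_{ik}=w_i-w_k$.

## 3. Learning from Rankings - Problem and Insights

**Main questions.** *Given only rankings, can we efficiently find a layer of the same width that explains new rankings exactly? How much do rankings reveal about the embeddings?*

**Connection with Monotone Rank.** Although all contexts share one function $f$, fitting an LMS layer exactly amounts to realizing the rankings. An exact fit clearly realizes them. The converse is the following lemma.

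**Lemma 1.** *Let $P_1,\dots,P_n$ be distributions, each with $M$ distinct positive probabilities. Suppose $w'_1,\dots,w'_M$ realize their rankings. Then one LMS layer outputs all of $P_1,\dots,P_n$ exactly. It uses a translate of the $w'_i$ and a piecewise linear increasing bijection $f$.*

**Quantifying the Error.** A ranking has limited resolution. The next lemma follows an argument of Ellenberg and Jain (2019).

**Lemma 2.** *Under (1) and (2), with probability $1-o(1)$, all vectors within distance $M^{-2-2c}$ of $h$ have the same ranking as $h$.*

Both lemmas are proved in Appendix A.

**What Cannot Be Identified.** If two clusters of words never interleave, they can be shifted and rescaled separately without changing any ranking. We therefore call a vector $e\ne0$ *active* if

$$
\Pr_h\big(|\langle e,h\rangle|\le\sigma|e|\big)\ge M^{-3}.
$$

Only our claim about recovering the word embeddings assumes that the $e_{ik}$ are active.

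## 4. Learning the Layer

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and a randomized algorithm with running time $M^{O(1)}$ such that the following holds under (1) and (2). Fix any $\bar w_1,\dots,\bar w_M$. With probability $1-o(1)$, the word noise is such that, for every $\nu$, the algorithm succeeds with probability $1-o(1)$. Its input is $M$, $d$ and the rankings of $O(M^{30})$ independent contexts. Success means:*

*i) It outputs $w'_1,\dots,w'_M\in\mathbb R^d$ that realize the ranking of a new context with probability at least $1-M^{-c}$.*

*ii) It outputs a polynomial-time decoder. There is one matrix $T$, with $\|T\|,\|T^{-1}\|\le M^\varepsilon$, such that the decoder maps the ranking of every $h$ with distinct logits to within $M^{-2+\varepsilon}$ of $Th/|Th|$.*

*iii) If all $e_{ik}$ are active, one affine map takes every $w'_i$ to within $M^{-2+\varepsilon}$ of $w_i$.*

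By Lemma 2, the exponent $2$ in ii) cannot be improved. Lemma 1 gives the following consequence.

**Corollary 3.1.** *Suppose the algorithm succeeds, and draw finitely many new contexts. By fitting only the context embeddings, $f$ and a translation of the $w'_i$, one LMS layer attains zero KL divergence on an expected fraction at least $1-M^{-c}$ of them.*

*Notations.* Put $\Lambda=M^c$. We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. A term $O_\Lambda(Y)$ has norm $\lesssim Y$. These constants do not depend on $c$, which is chosen last. Each $\Lambda^{\pm C}$ in a linear program has its own constant, chosen so that the solution we exhibit is feasible. All estimates are rounded to multiples of $M^{-10}$.

A *frame* is a matrix $T$ with $\|T\|,\|T^{-1}\|\lesssim1$. A context estimate has *error $\delta$* in this frame if it lies within $\delta$ of $Th/|Th|$. Word estimates have error $\delta$ if, after a common translation, they lie within $\delta$ of the $T^{-\top}w_i$.

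The sample is $h_1,\dots,h_N$ with $N=M^{30}$. The results below assume (1) and (2) and hold with probability $1-o(1)$.

**A First Estimate from Hadamard Squares.** The logits of any $d+1$ contexts satisfy a linear relation. We search for functions of their ranks that satisfy an additive relation, as in Breiman and Friedman (1985) and Donnell et al. (1994). These functions must be nearly affine around most words. The reason is a quantitative form of a fact proved by Ganea et al. (2019): squaring the entries of a generic matrix of corank one gives full rank.

**Theorem 4.** *In polynomial time, all sample contexts can be estimated with error $M^{-1/40}$ in a common frame.*

The proof is in Appendix C.

**Passing between Words and Contexts.** Draw one further context $h_*$ and cut its ranking into $\lceil\Lambda^6\rceil$ consecutive blocks of nearly equal size. Choose one block at random and call it the *core* $S$. Appendix B shows that all differences of core words are active.

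**Lemma 5.** *Suppose the sample contexts are known with error $\delta\in[M^{-2},M^{-1/40}]$ in a frame $T$. A linear program finds $\hat w_1,\dots,\hat w_M$, of norm $\lesssim1$, such that the vectors $\hat e_{ik}=T^\top(\hat w_i-\hat w_k)$ have the following properties.*

*a) For each pair, $|\hat e_{ik}|\asymp1$. Moreover, $\operatorname{sign}(\langle e_{ik},h\rangle)\langle\hat e_{ik},h\rangle\ge-O_\Lambda(\delta)$ outside a set of contexts of probability at most $M^{-20}$.*

*b) Let $Z$ be a set of at least three words such that, for each pair in $Z$, either $e_{ik}$ or $\hat e_{ik}$ is active. Then $T^\top\hat w_i=\lambda w_i+t+O_\Lambda(\delta)$ on $Z$, for some positive $\lambda\asymp1$ and some $t\in\mathbb R^d$.*

**Lemma 6.** *Suppose the core is known with error $\delta\in[M^{-2},M^{-1/50}]$. From the ranking of any $h$ with distinct logits, a linear program estimates $h$ with error $O_\Lambda(\delta)$ in the same frame.*

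Both lemmas are proved in Appendix D.

**Halving the Error.** Alternating these two programs need not improve the estimates, so we move words and contexts together. Around the current estimates, $\langle w'_i-w'_k,h'_j\rangle$ has the linearization

$$
\ell_{ikj}=\langle w'_i-w'_k,\hat h_j\rangle+\langle\hat w_i-\hat w_k,h'_j-\hat h_j\rangle. \tag{3}
$$

The omitted term is the product of the word and context displacements.

**Theorem 7.** *There is a constant $K$ with the following property. Let $\delta\in[\Lambda^KM^{-2},M^{-1/50}]$ be a power of two. Core estimates with error $\delta$ in a frame $T$ can be turned, in polynomial time, into estimates with error $\delta/2$ in a frame $T+O_\Lambda(\delta)$. This holds simultaneously for all such $\delta$ and all such estimates.*

The proof, in Appendix E, uses the word noise as an instrumental variable. It relies on Stein's identity, which Brillinger (1982) used to remove an unknown link function in regression.

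**Reaching an Exact Fit.** An error of $O_\Lambda(M^{-2})$ can still misorder many pairs of words in a ranking. Moreover, the estimated clusters may have the wrong relative scales, so the true embeddings need not be nearby. We construct another good solution that is nearby, and one more linear program then suffices.

**Theorem 8.** *From core estimates with error $O_\Lambda(M^{-2})$ and $N$ further rankings, embeddings satisfying i) and iii) of Theorem 3 can be computed in polynomial time.*

The proof is in Appendix F.

*Proof of Theorem 3.* Theorem 4 and Lemma 5b estimate the core with error $O_\Lambda(M^{-1/40})$, once $\lambda$ is absorbed into the frame. Then $O(\log M)$ applications of Theorem 7 reduce the error to $O_\Lambda(M^{-2})$. The changes of frame sum to $O_\Lambda(M^{-1/50})$, so the same constants apply in every round. Lemma 6 is the decoder, and Theorem 8 gives the other two claims. All programs have polynomial size and coefficients of $O(\log M)$ bits. Finally, choose $c$ small enough in terms of $\varepsilon$ and the absolute constants. ∎

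## 5. Conclusion

In the smoothed model (1)–(2), complete rankings suffice to learn the embeddings of an LMS layer in polynomial time. The learned layer reproduces almost all new rankings exactly, and the hidden states are recovered at the optimal rate.

The exponent $c$ is small and the sample is large, so the algorithm is not practical as stated. We do not reproduce every feasible ranking or learn the network that maps text to $h$. The function in Corollary 3.1 has many knots and need not equal the original $f$. Our analysis also leaves open rankings truncated to the top words, and widths proportional to $M$.

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $h'_j$ produce the $j$-th ranking. Choose $t$ with $\langle t,h'_j\rangle\ne0$ for all $j$, and rescale each $h'_j$ positively so that $|\langle t,h'_j\rangle|=j$. Translate the words by a large multiple of $t$. The logits of different contexts now lie in disjoint intervals.

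At the logit of word $i$ in context $j$, set $f=\log P_j(i)+z_j$. These values increase within each interval. Choose the constants $z_j$ from left to right so that they increase across intervals too. Interpolate linearly and extend with slope one. Softmax cancels each $z_j$. ∎

*Proof of Lemma 2.* The context lies within $t$ of a fixed hyperplane with probability at most $t/\sigma$. Take $t=M^{-2-2c}$ and sum over the hyperplanes $e_{ik}^\perp$. ∎

## B. Preliminary Lemmas

We use two standard facts about $n$ independent points and a class of sets of VC dimension $V$. Each holds with probability $1-o(1)$.

- All empirical frequencies are within $O(\sqrt{V\log n/n})$ of their expectations (Vapnik and Chervonenkis, 1971). The symmetrization proof does not require identical distributions.
- For identically distributed points, every set that the sample misses has probability $O(V\log n/n)$ (Haussler and Welzl, 1987).

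A Gaussian vector with covariance $\sigma^2I$ lies within $\Lambda^{-2}$ of a fixed $m$-dimensional affine subspace with probability at most $\Lambda^{-(d-m)}$. For $m\le4$ this is below $M^{-100}$, since $d\ge c^{-2}$.

Call $h$ *bounded* if $\Lambda^{-2}\le|h|\le\Lambda$. This fails with probability at most $M^{-99}$, so we assume that all contexts drawn by the algorithm are bounded. Write $\|\phi\|_{BV}$ for $\sup|\phi|$ plus the total variation of $\phi$.

**Lemma 9.** *With probability $1-o(1)$, the words have the following properties.*

*(W1) $|w_i|,|g_i|\le\Lambda$, and each word is at distance at least $\Lambda^{-2}$ from the affine hull of any five others.*

*(W2) Let $F=\prod_{m=1}^3\phi_m\circ L_m$, where the $L_m$ are linear forms on $\mathbb R^{2d}$. Simultaneously for all such $F$, the average $M^{-1}\sum_iF(w_i,g_i)$ is within $M^{-1/3}\prod_m\|\phi_m\|_{BV}$ of its expectation.*

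*(W3) Put $\ell=\Lambda^{-12}$. Take any orthonormal $\theta_1,\theta_2,\theta_3$ and any cube of side $\ell$ in these three coordinates that contains at least $\Lambda^{-46}M$ words. Then the concentric cube of side $3\ell$ contains words $i,k$ with*

$$
0<\langle e_{ik},\theta_1\rangle\le4\Lambda^{100}M^{-2},\qquad\langle e_{ik},\theta_2\rangle\le-\ell/4.
$$

*Proof.* (W1) follows from a union bound. For (W2), write each $\phi_m$ as a constant plus a signed integral of indicators of half-lines. Intersections of three halfspaces have VC dimension $O(d)$.

For (W3), property (W2) shows that the expected number of words in the cube is at least $\Lambda^{-46}M/2$. Replace the axes and the cube by an element of a net of mesh $M^{-5}$ and size $\exp O(d\log M)$. Its expected count is $n\ge\Lambda^{-46}M/3$.

Discard the words whose projected means are farther than $\sigma\Lambda$ from the cube. They contribute $o(1)$ to $n$. The projected density of each remaining word varies by a factor of at most two on the cube. Split these words into two groups, each with expected count at least $n/3$. Cut the cube along $\theta_1$ into layers of thickness $\eta=\Lambda^{100}M^{-2}$.

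Mark a layer if its top third along $\theta_2$ contains a word of the first group. Each layer has expected count at most one, so $\Omega(n)$ layers are marked in expectation. By the bounded differences inequality, $\Omega(n)$ layers are marked except with probability $\exp(-\Omega(n^2/M))$.

Condition on the first group. Count the words of the second group that lie in the bottom third along $\theta_2$, two layers after a marked layer. Their expected number is $\Omega(n^2\eta/\ell)\ge\Lambda^2$. Hence such a word exists except with probability $e^{-\Lambda^2}$. It gives a pair with $\langle e_{ik},\theta_1\rangle\in[\eta,3\eta]$ and $\langle e_{ik},\theta_2\rangle\le-\ell/3$. A union bound over the net finishes the proof. ∎

From now on the words are fixed and satisfy Lemma 9. None of its properties involves $\nu$. In (W2), the expectation is over fresh noise with $F$ held fixed. Linear factors are allowed: clipping them at $\Lambda$ times their norm leaves the sample unchanged and changes the expectation by an exponentially small amount.

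For bounded $h$, each logit has density at most $\Lambda^3/2$ under fresh noise. Hence (W2) gives, for every interval $J$,

$$
M^{-1}\#\{i:\langle w_i,h\rangle\in J\}\le\Lambda^3|J|/2+3M^{-1/3}. \tag{4}
$$

**The core.** The logits of $h_*$ span a length of at most $2\Lambda^2$. With probability $1-o(1)$, those of $S$ therefore span an interval $I$ of length at most $\Lambda^{-3}\le\sigma\min|e_{ik}|$. Except with probability $1/M$, no inactive pair satisfies $|\langle e_{ik},h_*\rangle|\le\sigma|e_{ik}|$. Thus all pairs in $S$ are active. By (4), the middle third of $S$ is at distance at least $\Lambda^{-10}$ from the ends of $I$.

**Lemma 10.** *Let $e$ be active, let $E$ be a set of contexts of probability at most $M^{-20}$, and let $M^{-5}\le t\le\sigma/2$. There are $t_+,t_-\in[t,2t]$ and a Gaussian vector $z$ in $e^\perp$, with covariance $\sigma^2I$ and mean of norm at most one, such that both points*

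$$
h_\pm=z\pm t_\pm\, e/|e|
$$

*avoid $E$ with probability $1-o(1)$.*

*Proof.* Put $x=\langle e,h\rangle/|e|$. The means $\bar h$ with $\Pr(|x|\le\sigma\mid\bar h)\ge M^{-3}/2$ have measure at least $M^{-3}/2$. Fix one of them with $\Pr(E\mid\bar h)\le2M^{-17}$.

The mean of $x$ is then $O(\sigma\sqrt{\log M})$. Its density varies by a factor $\exp O(\sqrt{\log M})$ on $[-\sigma,\sigma]$, so it is at least $M^{-4}$ there. Conditionally on $\pm x\in[t,2t]$, the set $E$ thus has probability at most $2M^{-8}$. Choose $t_\pm$ by averaging. The component $z$ of $h$ in $e^\perp$ is independent of $x$. ∎

We will combine this lemma with Gaussian anti-concentration:

$$
\Pr(|\langle y,z\rangle|\le\xi)\ge\tfrac12\quad\Longrightarrow\quad\operatorname{dist}(y,\mathbb Re)\le2\xi/\sigma. \tag{5}
$$

**Lemma 11.** *Suppose $y_i-y_k=\lambda_{ik}e_{ik}+O_\Lambda(\xi)$ for all pairs in a set of at least three words. Then $y_i=\lambda w_i+t+O_\Lambda(\xi)$ on that set, where $\lambda$ is one of the $\lambda_{ik}$.*

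*Proof.* Summing around a triangle gives $(\lambda_{ik}-\lambda_{kl})e_{ik}-(\lambda_{il}-\lambda_{kl})e_{il}=O_\Lambda(\xi)$. By (W1), both coefficients are $O_\Lambda(\xi)$. For fixed $i$, all the $\lambda_{ik}$ therefore agree up to $O_\Lambda(\xi)$. ∎

## C. Proof of Theorem 4

**Anchors.** Draw further contexts $r_0,r_1,\dots,r_d$. Put $R=[r_1\cdots r_d]$ and $\kappa(h)=R^{-1}h$. With probability $1-o(1)$:

- Each column of $R$ is at distance at least $\Lambda^{-3}$ from the span of the others, so $\|R^{-1}\|\lesssim1$.
- All coordinates of $\kappa(r_0)$ have absolute value at least $\Lambda^{-4}$.
- Every sample context $h$ is at distance at least $\Lambda^{-2}$ from every line $\mathbb Rr_a$. Hence two coordinates of $\kappa(h)$ have absolute value $\gtrsim1$.

The frame will be $T=\operatorname{diag}(\kappa(r_0))^{-1}R^{-1}$.

**The program.** Cut each ranking into $B=\lceil M^{1/10}\rceil$ consecutive bins of nearly equal size. A step function of the logit that is constant on these bins is specified by $B$ values. Its value at each word is known from the ranking alone.

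Let $h$ be a sample context or $r_0$. We seek step functions $G$ for $h$ and $G_a$ for $r_a$, $1\le a\le d$, all bounded by $\Lambda^C$. We require that $G$ increase by at least $\Lambda^{-C}/B$ at each step, and that

$$
\frac1M\sum_i|F(w_i)|\le\frac{\Lambda^C}B,\qquad F(w)=G(\langle w,h\rangle)-\sum_{a=1}^dG_a(\langle w,r_a\rangle).
$$

This is a linear program. To see that it is feasible, let $G$ be the smallest logit in each bin, and let $G_a$ be $\kappa_a(h)$ times the corresponding function for $r_a$. The increments are large enough by (4). The residual is small enough because the widths of the bins sum to at most $2\Lambda^2$.

**Local linearity.** Take any solution. Expand $F^2$ and apply (W2) to get

$$
\frac1M\sum_i\mathbb E\,F(\bar w_i+\sigma g)^2\lesssim B^{-1}+B^2M^{-1/3}\lesssim B^{-1}.
$$

For 99% of the words, the summand is therefore $\lesssim B^{-1}$. Fix such a word $i$.

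Let $\theta_0,\dots,\theta_d$ be the unit vectors along $h,r_1,\dots,r_d$, and let $\Theta$ be their Gram matrix. Expand $G,-G_1,\dots,-G_d$ in orthonormal Hermite polynomials of the variables $\langle g,\theta_a\rangle$. Let $t^{(m)}\in\mathbb R^{d+1}$ collect the coefficients of degree $m$. Different degrees are orthogonal, and the polynomials of degree $m$ have correlation $\langle\theta_a,\theta_b\rangle^m$. Writing $\odot$ for entrywise powers, we get

$$
\mathbb E\,F(\bar w_i+\sigma g)^2=\sum_{m\ge0}t^{(m)\top}\Theta^{\odot m}t^{(m)}.
$$

We claim that $\lambda_{\min}(\Theta^{\odot2})\gtrsim1$. Indeed, $t^\top\Theta^{\odot2}t=\|\sum_at_a\theta_a\theta_a^\top\|_F^2$. Multiplying this matrix by $R^{-1}$ on the left and $R^{-\top}$ on the right gives

$$
t_0\,\kappa(h)\kappa(h)^\top/|h|^2+\operatorname{diag}(t_a/|r_a|^2).
$$

One off-diagonal entry controls $t_0$, and the diagonal then controls the other $t_a$. By the Schur product theorem, the same eigenvalue bound holds for every $m\ge2$.

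Consequently, under the Gaussian around $\bar w_i$, the functions $G$ and $G_a$ are within $O_\Lambda(B^{-1/2})$ in $L^2$ of affine functions. Call their slopes $\lambda$ and $\lambda_a$. The term $m=1$ equals $\sigma^2|\lambda h-\sum_a\lambda_ar_a|^2$, so

$$
\lambda_a=\lambda\kappa_a(h)+O_\Lambda(B^{-1/2}). \tag{6}
$$

**Reading off the slopes.** In a given ranking, take the three consecutive groups of $\lfloor\Lambda^{-8}M\rfloor$ words just above word $i$. For a function of the logit, let $D_i$ be its mean on the third group minus its mean on the first.

For all but $o(M)$ words, the following hold in each of the contexts $h,r_0,\dots,r_d$.

- The groups exist, and their logits are within $\Lambda^{-4}$ of that of $i$. Indeed, the sum of these spans over $i$ is at most $6\Lambda^{-6}M$.
- The component of $g_i$ along the context has absolute value at most $2\sqrt{\ln\Lambda}$. This follows from (W2).

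For such a word, its own Gaussian logit density is $\gtrsim1$ on the interval spanned by the groups. The logit density of every word is $\lesssim1$ there. By (W2), the mean error of the affine approximation on each group is thus $\lesssim B^{-1/2}+BM^{-1/3}\lesssim B^{-1/2}$. Together with (6), this gives

$$
D_i(G_a)=\lambda\kappa_a(h)\Delta_{ia}+O_\Lambda(B^{-1/2}).
$$

Here $\Delta_{ia}$ is $D_i$ applied to the true logit of $r_a$. It does not depend on $h$, and $\Delta_{ia}\asymp1$ by (4). The same argument applies to $G$. Since the increment constraint gives $D_i(G)\gtrsim1$, the slope $\lambda$ is positive and $\lambda\asymp1$.

Let $G_a^0$ denote the solution for $r_0$. For at least 90% of the words, the vector $(D_i(G_a)/D_i(G_a^0))_{a\le d}$, once normalized, is within $O_\Lambda(B^{-1/2})\le M^{-1/30}$ of $Th/|Th|$. Output one of these candidates that lies within $2M^{-1/30}$ of more than $M/2$ candidates. Its error is at most $3M^{-1/30}$. ∎

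## D. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $s_{ikj}=\operatorname{sign}\langle e_{ik},h_j\rangle$, which is observed. Find $\hat w_i$, with coordinates bounded by $\Lambda^C$, such that for all $i\ne k$,

$$
s_{ikj}\langle\hat w_i-\hat w_k,\hat h_j\rangle\ge-\Lambda^C\delta\ \text{ for all }j,\qquad\frac1N\sum_js_{ikj}\langle\hat w_i-\hat w_k,\hat h_j\rangle\ge\Lambda^{-C}.
$$

With high probability, each pair has $|\langle e_{ik},h_j\rangle|\ge\sigma|e_{ik}|/2$ on at least a third of the sample. Hence the $T^{-\top}w_i$ are feasible.

The second constraint gives $|\hat e_{ik}|\gtrsim1$. The first gives $s_{ikj}\langle\hat e_{ik},h_j\rangle\ge-\xi$ on the whole sample, for some $\xi$ with $\delta\le\xi\lesssim\delta$. The sets on which such inequalities fail have VC dimension $O(d)$. This proves a).

For b), fix a pair, drop the indices, and let $E$ be its failure set.

- If $e$ is active, apply Lemma 10 with $t=M^{-5}$. The inequalities at $h_+$ and $h_-$ give $|\langle\hat e,z\rangle|\lesssim\delta$.
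- If $\hat e$ is active, apply Lemma 10 to $\hat e$ with $t=2\xi/|\hat e|$. Then $\langle e,h_+\rangle\ge0\ge\langle e,h_-\rangle$, so $|\langle e,z\rangle|\lesssim\delta$.

In either case (5) yields $\hat e=\lambda e+O_\Lambda(\delta)$. The second constraint forces $\lambda$ to be positive with $\lambda\asymp1$. Now apply Lemma 11. ∎

*Proof of Lemma 6.* Find $\hat h\in[-1,1]^d$ such that the numbers $\operatorname{sign}(\langle e_{ik},h\rangle)\langle\hat w_i-\hat w_k,\hat h\rangle$, for pairs in $S$, are at least $-2\delta$ and have mean at least $\Lambda^{-C}$. By (4), $Th/|Th|$ is feasible.

Write $T^{-1}\hat h=\lambda\theta_1+\mu\theta_2$, where $\theta_1=h/|h|$, the unit vector $\theta_2$ is orthogonal to $\theta_1$, and $\mu\ge0$. Choose $\theta_3$ so that $h_*$ lies in the span of the three vectors. By the pigeonhole principle, some cube of side $\Lambda^{-12}$ contains $\Lambda^{-46}M$ words from the middle third of $S$. Every word in the tripled cube then belongs to $S$.

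The constraint for the pair provided by (W3) gives $\mu\lesssim\delta+M^{-2}$. The constraint on the mean then gives $\lambda\gtrsim1$. Output $\hat h/|\hat h|$. ∎

## E. Proof of Theorem 7

We first prove the rigidity result.

**Lemma 12.** *Let $\rho=\Lambda^{-m}$ for a constant $m\ge1$, and let $\rho^{-2}M^{-2}\le\delta\le1$. Let $|u_i|\le\delta$ for $i\in S$. Suppose that for each $h$ outside a set $E$ of probability at most $M^{-20}$, some $v$ with $|v|\le\delta$ satisfies*

$$
\operatorname{sign}(\langle e_{ik},h\rangle)\big(\langle e_{ik},h\rangle+\langle u_i-u_k,h\rangle+\langle e_{ik},v\rangle\big)\ge-\rho\delta\qquad(i,k\in S). \tag{7}
$$

*Then $u_i=A'w_i+t+O_\Lambda(\rho^{1/8}\delta)$ on $S$, with $\|A'\|\lesssim\delta$. The implied constants do not depend on $m$.*

*Proof.* Fix distinct $p,q\in S$. Apply Lemma 10 to $e_{pq}$ with $t=M^{-5}$, and let $h$ be either $h_+$ or $h_-$. With probability $1-o(1)$ over $z$, this context is bounded and has a vector $v$ as in (7). Define

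$$
x_i=\langle w_i,h\rangle,\qquad X_i=\frac{\langle u_i,h\rangle+\langle w_i,v\rangle}{\delta},\qquad L_{ik}=X_i-X_k.
$$

Note that $|X_i|\lesssim1$.

*Step 1: from fine ties to coarse ties.* Put $\eta=1/(\rho M^2)$ and

$$
K_1=\eta^{-1}\mathbf 1_{(0,\eta]},\qquad K_2=(2\rho)^{-1}\mathbf 1_{[-\rho,\rho]}.
$$

For $a=1,2$, write $[F]_a=M^{-2}\sum F_{ik}K_a(x_i-x_k)$. The sum is over ordered pairs of distinct words in $S'=S\setminus\{p,q\}$. We claim that for fixed numbers $|F_{ik}|\lesssim1$,

$$
\mathbb E_z\big([F]_1-[F]_2\big)^2\lesssim\rho+\frac1{M^2\eta}=2\rho. \tag{8}
$$

Expand the square and consider two different unordered pairs in $S'$. Among these two pairs and $\{p,q\}$, each has an endpoint that the other two lack. By (W1), the two logit gaps therefore form a Gaussian vector whose covariance has eigenvalues $\asymp1$. Its density has Lipschitz constant $\lesssim1$. The function $K_1-K_2$ has integral zero, $L^1$ norm at most two, and support in $[-\rho,\rho]$. So each such term is $O_\Lambda(\rho)$. Each of the $O(M^2)$ remaining terms is $O_\Lambda(1/\eta)$. This proves (8).

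We have $L_{ik}=\langle\zeta_{ik},(h,v/\delta)\rangle$, where $\zeta_{ik}=((u_i-u_k)/\delta,\,e_{ik})$ does not depend on $z$. Apply (8) and Chebyshev's inequality to the $O(d^2)$ monomials of degree at most two in $\zeta_{ik}$. With probability $1-o(1)$, whatever the value of $v$,

$$
\big|[L^n]_1-[L^n]_2\big|\lesssim\sqrt\rho\qquad(n=0,1,2).
$$

Now $[1]_2\lesssim1$ by (4), and $[L]_2=0$ by antisymmetry. On the support of $K_1$, inequality (7) gives $L\ge-2\rho$, and hence $|L|\le L+4\rho$. Therefore $[|L|]_1\lesssim\sqrt\rho$. Since $|L|\lesssim1$, it follows that $[L^2]_1\lesssim\sqrt\rho$, and so

$$
[L^2]_2\lesssim\sqrt\rho. \tag{9}
$$

*Step 2: $X_i$ is nearly a function of $x_i$.* Cover the logits by $O_\Lambda(1/\rho)$ disjoint intervals of length $\rho$. Suppose interval $J$ contains $n_J$ words of $S'$, and let $G$ on $J$ be the mean of their $X_i$ (zero if $n_J=0$). By (9),

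$$
\sum_J\frac{n_J}{\rho M^2}\sum_{i\in S':\,x_i\in J}(X_i-G(x_i))^2\lesssim\sqrt\rho.
$$

The intervals with $n_J\le\rho^{5/4}M$ contain $O_\Lambda(\rho^{1/4}M)$ words in total. On the other intervals, the squared errors sum to $O_\Lambda(\rho^{1/4}M)$. By Cauchy–Schwarz,

$$
\frac1M\sum_{i\in S}|X_i-G(x_i)|\lesssim\rho^{1/8},\qquad\|G\|_{BV}\lesssim1/\rho. \tag{10}
$$

*Step 3: the instrument.* Let $\chi$ be a trapezoid function supported in the interior of $I$. Choose it equal to one on the middle third of $S$, with slopes $O_\Lambda(1)$. Define

$$
y_i=\sigma^{-1}\chi(\langle w_i,h_*\rangle)\,g_i-\chi'(\langle w_i,h_*\rangle)\,h_*.
$$

Then $|y_i|\lesssim1$, and $y_i=0$ outside $S$. For fresh word noise and Lipschitz $F$, Gaussian integration by parts gives

$$
\mathbb E[y_iF(w_i)]=\mathbb E[\chi(\langle w_i,h_*\rangle)\nabla F(w_i)].
$$

If $F(w)=G(\langle w,h\rangle)$, the left side is a multiple of $h$. For a step function $G$, this follows by approximation. Put $\alpha=M^{-1}\sum_i\mathbb E\chi(\langle w_i,h_*\rangle)$. By (W2), $\alpha\gtrsim1$, and

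$$
\frac1M\sum_iy_iG(x_i)\in\mathbb Rh+O_\Lambda(\rho^{-1}M^{-1/3}),\qquad\frac1M\sum_iy_i\langle w_i,v\rangle=\alpha v+O_\Lambda(\delta M^{-1/3}).
$$

Set $A=(\alpha M)^{-1}\sum_{i\in S}u_iy_i^\top$. This matrix has norm $\lesssim\delta$ and does not depend on $p$, $q$ or $h$. Average $y_i(X_i-G(x_i))$ and use (10) to obtain

$$
v=-A^\top h+\beta h+O_\Lambda(\rho^{1/8}\delta),\qquad|\beta|\lesssim\delta. \tag{11}
$$

*Step 4: the pair $p,q$.* Insert (11) into the constraint (7) for this pair. Since $|\langle e_{pq},h_\pm\rangle|\lesssim M^{-5}$, the two choices of sign give

$$
|\langle u_p-u_q-Ae_{pq},z\rangle|\lesssim\rho^{1/8}\delta
$$

with probability $1-o(1)$. By (5), the vector $u_p-u_q-Ae_{pq}$ is within $O_\Lambda(\rho^{1/8}\delta)$ of a multiple of $e_{pq}$. The multiplier is $O_\Lambda(\delta)$. This holds for every pair in $S$, so Lemma 11 applies to the vectors $u_i-Aw_i$. Take $A'=A+\lambda I$. ∎

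*Proof of Theorem 7.* Estimate the sample contexts by Lemma 6. Find $w'_i$ for $i\in S$, and $h'_j$, each within $\Lambda^C\delta$ of its estimate in every coordinate, such that

$$
\ell_{ikj}\ge-\Lambda^C\delta^2\quad\text{whenever }i\text{ is ranked above }k\text{ in context }j.
$$

The true configuration, written in the current frame, is feasible.

Transform any solution back to the original coordinates, and rescale its contexts. It becomes $w_i+u_i$ and $h_j+v_j$, with all displacements at most some $\delta'=\Lambda^C\delta$. Each signed comparison is at least $-O_\Lambda(\delta^2)$. Since $\delta\le M^{-1/50}$, inequality (7) holds on the whole sample with $\delta'$ in place of $\delta$. It still holds after rounding $u$ to multiples of $M^{-10}$.

There are at most $\exp(M^2)$ choices of $\delta$ and rounded $u$. Fix one for which a suitable $v$ fails to exist with probability more than $M^{-20}$. The chance that such a $v$ exists for every sample context is at most $\exp(-M^{10})$. With high probability, Lemma 12 therefore applies to every solution in every round.

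Absorb $I+A'$ into the frame. The new error is $O_\Lambda(\rho^{1/8}\delta)$. Fix $m$ so that this is at most $\delta/2$, and take $K=2m$. ∎

## F. Proof of Theorem 8

Apply Lemma 6 to the sample, and then Lemma 5, obtaining $\hat w_i$ and $\hat e_{ik}$ with $\delta=O_\Lambda(M^{-2})$. Put $\tilde w_i=T^\top\hat w_i$. Draw $N$ new contexts, again denoted $h_j$, and decode them by Lemma 6. Let $\tau=\Lambda^{-m}$, where the constant $m$ is fixed at the end. No implied constant below depends on $m$.

**The program.** Call word $i$ *crowded* in context $j$ if at least $\tau M$ words $k$ satisfy $|\langle\hat w_i-\hat w_k,\hat h_j\rangle|\le\Lambda^{-C}$. Say that $i$ and $k$ are *$t$-close* in $h$ if $|\langle\hat e_{ik},h\rangle|\le t$. For bounded contexts,

$$
\langle\hat w_i-\hat w_k,\hat h\rangle=\langle\hat e_{ik},h\rangle/|Th|+O_\Lambda(M^{-2}).
$$

For large enough $C$, there are therefore radii $\rho_-,\rho_+\asymp1$, with $2\rho_+\le\sigma\min|\hat e_{ik}|$, such that:

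- a crowded word is $\rho_+$-close to at least $\tau M$ words;
- any other word is $\rho_-$-close to fewer than $\tau M$ words.

Set $\mu_{ij}=\tau M^{-2}$ if $i$ is crowded in context $j$, and $\mu_{ij}=\tau^{-1}M^{-2}$ otherwise. Minimize $N^{-1}\sum_j\xi_j$ subject to $\xi_j\ge0$ and

$$
\begin{gathered}
\ell_{ikj}\ge\mu_{ij}(1-\xi_j)\quad\text{whenever }i\text{ is ranked above }k\text{ in context }j,\\
|w'_i-\hat w_i|_\infty\le\Lambda^C\tau^{-1}M^{-2},\qquad|h'_j-\hat h_j|_\infty\le\Lambda^CM^{-2}.
\end{gathered} \tag{12}
$$

Within these bounds, the linearization error in (3) is at most $M^{-3}$. We show that the optimum is $O_\Lambda(\tau)$.

**A nearby reference solution.** Consider maps $\varphi(w)=\lambda w+t$, with $\lambda$ in the range given by Lemma 5b. Say that $\varphi$ *matches* word $i$ if $|\tilde w_i-\varphi(w_i)|$ is at most the error bound of that lemma. Call $\varphi$ *popular* if it matches at least $\tau M$ words. By (W1), two such maps that agree up to $O_\Lambda(M^{-2})$ at two words agree up to $O_\Lambda(M^{-2})$ at all words.

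Choose a maximal family $\varphi_1,\dots,\varphi_n$ of popular maps whose matched sets pairwise share at most one word. Any $n'$ of these sets cover at least $n'\tau M-\binom{n'}2$ words, so $n\le2/\tau$.

Let $Z_a$ be the union of the matched sets of all popular maps that share at least two matched words with $\varphi_a$. By maximality, the matched set of every popular map lies in some $Z_a$. On $Z_a$ we have $\tilde w_i=\varphi_a(w_i)+O_\Lambda(M^{-2})$.

Join $a$ and $b$ when $|Z_a\cap Z_b|\ge2$. Within a connected component, the maps agree at all words up to $O_\Lambda(\tau^{-1}M^{-2})$. Choose one representative map per component. Call a word a *pivot* if it lies in sets $Z_a$ from two different components. There are at most $4/\tau^2$ pivots.

If word $i$ lies in some $Z_a$ and is not a pivot, let $w_i^*$ be the image of $w_i$ under its component's representative. Otherwise let $w_i^*=\tilde w_i$. Then:

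- $|w_i^*-\tilde w_i|\lesssim\tau^{-1}M^{-2}$ for every word;
- if one popular map matches two non-pivots $i,k$, then $w_i^*-w_k^*=\lambda e_{ik}$ exactly, for a positive $\lambda\asymp1$.

Thus $w'_i=T^{-\top}w_i^*$ and $h'_j=Th_j/|Th_j|$ satisfy the displacement bounds in (12). We now bound the slack $\xi$ that this choice needs for one new context.

**Rare contexts.** With probability at most $2M^{-18}$, the context is unbounded or violates Lemma 5a for some pair. In that case $\xi=M^3$ suffices.

Otherwise, every comparison has value at least

$$
|\langle\hat e_{ik},h\rangle|/|Th|-O_\Lambda(\tau^{-1}M^{-2}).
$$

Call a pair *tight* if it is $\omega$-close, where $\omega=\Lambda^C\tau^{-1}M^{-2}$. For large $C$, only tight pairs need any slack, and a slack of $O_\Lambda(\tau^{-2})$ always suffices.

With probability at most $1/M$, some inactive $\hat e_{ik}$ satisfies $|\langle\hat e_{ik},h\rangle|\le\sigma|\hat e_{ik}|$. With probability $O_\Lambda(\tau^{-2}M\omega)$, some tight pair contains a pivot. Altogether, these rare events contribute less than $M^{-1/2}$ to $\mathbb E\xi$. We exclude them from now on.

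**Tight pairs with $i$ crowded.** Consider the words that are $\rho_+$-close to $i$. There are at least $\tau M$ of them, they include $k$, and all their estimated differences are active. By Lemma 5b, one popular map matches them all. The comparison therefore has value $\gtrsim|\langle e_{ik},h\rangle|$.

Hence $\xi=2$ suffices. No slack is needed unless $|\langle e_{ik},h\rangle|\lesssim\tau M^{-2}$. By a union bound, this occurs for some pair with probability $O_\Lambda(\tau)$.

**Tight pairs with $i$ not crowded.** Here $\mu_{ij}=\tau^{-1}M^{-2}$, so a slack of $O_\Lambda(1)$ suffices. It remains to show that such a pair is unlikely.

Let $\mathcal E_{ik}(t,r)$ be the event that $i,k$ are $t$-close and that fewer than $\tau M$ words are $r$-close to $i$. Choose $t_0\asymp1$ so small that any shift of $h$ by at most $t_0$ has two properties. It changes every $\langle\hat e_{il},h\rangle$ by at most $\rho_-/4$. Given $\bar h$, it also changes the Gaussian density by a factor of at most two wherever $|g|\le\Lambda$.

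Translate $\mathcal E_{ik}(\omega,\rho_-)$ along $\hat e_{ik}$ by the multiples of $3\omega/|\hat e_{ik}|$ up to $t_0$. This gives $\gtrsim1/\omega$ disjoint subsets of $\mathcal E_{ik}(\rho_-/2,\rho_-/2)$. Therefore

$$
\Pr\mathcal E_{ik}(\omega,\rho_-)\lesssim\omega\,\Pr\mathcal E_{ik}(\rho_-/2,\rho_-/2)+M^{-90}.
$$

For bounded $h$, the numbers $\langle\tilde w_i,h\rangle$ lie in $O_\Lambda(1)$ intervals of length $\rho_-/2$. Each interval contains fewer than $\tau M$ words $i$ for which an event on the right can occur. Each such $i$ has fewer than $\tau M$ partners $k$. Summing over pairs gives a total probability of

$$
O_\Lambda(\omega\,\tau^2M^2)=O_\Lambda(\tau).
$$

**Conclusion.** We have shown that $\mathbb E\xi\lesssim\tau$. By Markov's inequality, the optimum of (12) is $O_\Lambda(\tau)$ with probability $1-o(1)$. Fix $m$ so that this bound is at most $\Lambda^{-2}$.

In an optimal solution, all but a fraction $2\Lambda^{-2}$ of the contexts have $\xi_j\le1/2$. For these contexts, every comparison holds with margin at least $\tau M^{-2}/2-M^{-3}$. Their rankings are realized exactly, also after rounding.

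There are at most $\exp(M^2)$ possible rounded outputs. By Hoeffding's inequality and a union bound, the output realizes a new ranking with probability at least $1-\Lambda^{-1}$. This is claim i).

Finally, suppose all $e_{ik}$ are active. Then Lemma 5b applies to the whole vocabulary. Together with the displacement bound in (12), it gives $T^\top w'_i=\lambda w_i+t+O_\Lambda(\tau^{-1}M^{-2})$ for every word. This is claim iii). ∎
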